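\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{as}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\Sigmahat}{\hat{\Sigma}}
\newcommand{\betahat}{\hat{\beta}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\pr}{\textup{P}}
\newcommand{\E}{\textup{E}}
\newcommand{\gcv}{\textup{GCV}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\asto}{\xrightarrow{a.s.}}

\title{A Short Proof of the Uniform Consistency of Generalized Cross-Validation for Ridge Regression under Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Shinkyu (2026): if the specification error of a high-dimensional linear model vanishes in mean square, generalized cross-validation estimates the prediction risk of ridge regression uniformly over an interval of positive, zero, and negative tuning parameters. We compare expectations at a fixed positive tuning parameter and reach all other values by analytic continuation. The proof needs no bias--variance decomposition, deterministic equivalent, derivative estimate, or earlier consistency theorem. Convergence holds in probability under the original assumptions. It holds almost surely when the sample mean of the squared specification errors tends to zero almost surely. The original proof uses this condition without stating it, and we show by an example that the almost sure assertion is false without it.
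\end{abstract}

\noindent\textbf{Keywords}: Ridge regression, generalized cross-validation, model misspecification, leave-one-out, analytic continuation.

\section{Introduction}

Ridge regression \citep{hk1970} predicts well only if its tuning parameter is well chosen. When the number of covariates $p$ exceeds the sample size $n$, the best choice may be zero or negative \citep{kls2020}. A standard way to choose it from the data is generalized cross-validation (GCV), due to \citet{cw1978} and \citet{ghw1979}. This choice is asymptotically optimal if GCV approximates the prediction risk uniformly over the candidates.

For $p$ proportional to $n$, \citet{hmrt2022} proved such a result with isotropic covariates and random coefficients. \citet{pwrt2021} treated general covariances, fixed coefficients, and negative tuning parameters. \citet{prt2022} removed the linear model, assuming more than four moments of the response. For positive tuning parameters in a linear model, \citet{sd2026} obtained quantitative guarantees from deterministic equivalents of resolvents.

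\citet{s2026} allowed a specification error whose second moment tends to zero, with no condition on its higher moments. That proof splits both GCV and the risk into bias, variance, and cross components. It takes the linear part of each component from Lemmas 5.1--5.4 of \citet{pwrt2021} and bounds the remaining parts one by one. It then estimates derivatives in order to apply the Arzel\`a--Ascoli theorem.

We prove the result from the beginning, including the correctly specified case, with two lemmas. The first concerns one positive tuning parameter. There the training error, the risk, and the GCV denominator each change by $O(1/n)$ when an observation is deleted. They can therefore be replaced by their means, which are compared by looking at a single observation. The second lemma bounds two matrices on a complex neighborhood of the candidate set. This one bound yields uniformity, covers zero and negative tuning parameters, and absorbs the specification error. The outside tools are Burkholder's inequality, Vitali's theorem, and the Bai--Yin theorem, together with the Marchenko--Pastur law when $p<n$.

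The ingredients are known, and our contribution is the short route through them. The closest work in method is \citet{prt2022}, which also approaches GCV through leave-one-out residuals. Concentration from stability is a familiar idea \citep{be2002}, and an $O(1/n)$ stability bound for the ridge risk appears in \citet[Lemma B.21]{p2026}. Martingale concentration followed by Vitali's theorem is a standard pattern in random matrix theory \citep{bs2010}. \citet{dw2018} used Vitali's theorem for ridge regression, and analytic continuation underlies the range of negative tuning parameters in \citet{pdt2024}. The idea of controlling the specification error through its Euclidean norm is taken from \citet{s2026}.

One correction to the statement is unavoidable. Theorem 1 of \citet{s2026} asserts almost sure convergence under Assumptions 1--4 below, and in that literal form it is false. Its proof takes for granted that the sample mean of the squared specification errors tends to zero almost surely, whereas the assumptions give this only in probability. We prove the almost sure conclusion whenever that step is valid, and convergence in probability in all cases.

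Section 2 fixes the model and notation. Section 3 states the two lemmas and the theorem, Section 4 gives the counterexample, and Section 5 concludes. The proofs are in the appendix.

\section{Model, GCV, and Prediction Risk}

We write $\|\cdot\|$ for the Euclidean or operator norm, $A^+$ for the Moore--Penrose inverse, and $\|W\|_r=(\E|W|^r)^{1/r}$ for a random variable $W$. The letters $c$ and $C$ denote positive nonrandom constants that do not depend on $n$ and may change between occurrences.

For each $n$, the observations $(x_i,y_i)\in\real^p\times\real$, $i=1,\ldots,n$, are i.i.d.\ and satisfy
\[
y_i=f(x_i)+\epsilon_i=x_i^T\beta_0+\delta_i+\epsilon_i,
\]
where $\delta_i=f(x_i)-x_i^T\beta_0$ is the specification error. We let $p/n\to\gamma\in(0,\infty)$ with $\gamma\neq1$, so $f$ and $\beta_0$ vary with $n$. Stacking the observations gives $Y=X\beta_0+\delta+\epsilon$. With $\Sigmahat=X^TX/n$, the ridge estimator and the smoother matrix are
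\[
\betahat_\lambda=\frac1n(\Sigmahat+\lambda I_p)^+X^TY,\qquad
S_\lambda=\frac1nX(\Sigmahat+\lambda I_p)^+X^T.
\]
The two quantities to be compared are
\[
\gcv(\lambda)=\frac{\|Y-X\betahat_\lambda\|^2/n}{(1-\tr(S_\lambda)/n)^2},\qquad
R(\lambda)=\E[(y_0-x_0^T\betahat_\lambda)^2\mid X,Y].
\]
Here $(x_0,y_0)$ is an independent test observation with the same law, and $\gcv(0)$ means the limit as $\lambda\to0$. \citet{s2026} also assumes that $X$ has rank $n$, which forces $\gamma>1$. We do not impose this, and we cover $\gamma<1$ as well.

\section{Theoretical Results}

We work under the four assumptions of \citet{s2026}. The constants in them, including $\eta>0$, do not depend on $n$.

\begin{as}
The error $\epsilon_i$ is independent of $x_i$, with $\E\epsilon_i=0$, $\E\epsilon_i^2=\sigma^2$, and $\E|\epsilon_i|^{4+\eta}\le C$.
\end{as}

\begin{as}
We have $x_i=\Sigma^{1/2}z_i$ and $z_i=(z_{i1},\ldots,z_{ip})^T$, where $(z_{ij})_{i,j\ge1}$ are i.i.d.\ with mean zero, variance one, and $\E|z_{ij}|^{4+\eta}<\infty$.
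\end{as}

\begin{as}
The eigenvalues of $\Sigma$ lie in $[C_{\min},C_{\max}]\subset(0,\infty)$.
\end{as}

\begin{as}
The vector $\beta_0$ minimizes $\E[\{f(x_i)-x_i^T\beta\}^2]$ over $\beta\in\real^p$. In addition, $\E[f(x_i)^2]\le C_f$ and $\E\delta_i^2\to0$.
\end{as}

Assumption 2 spells out the i.i.d.\ array needed for the Bai--Yin theorem, on which \citet{s2026} also relies. Since $x_i^T\beta_0$ is an orthogonal projection of $f(x_i)$, we have $\E(x_i\delta_i)=0$ and $C_{\min}\|\beta_0\|^2\le\beta_0^T\Sigma\beta_0\le C_f$. In particular,
\begin{equation}\label{risk}
R(\lambda)=\sigma^2+\E\delta_1^2+(\betahat_\lambda-\beta_0)^T\Sigma(\betahat_\lambda-\beta_0).
\end{equation}

Fix $0<\kappa<1$ and $0<\lambda_{\max}<\infty$, and put $\theta=C_{\min}(1-\sqrt\gamma)^2$. The candidate set of \citet{s2026} is $\Lambda=[-\kappa^2\theta,\lambda_{\max}]$. It is a compact subset of the convex open set
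\[
\Omega=\{\lambda\in\mathbb{C}:\ \re\lambda>-\kappa\theta,\ |\lambda|<\lambda_{\max}+\theta\}.
\]

The first lemma treats one positive tuning parameter under correct specification. Its proof uses no result on the spectra of random matrices.

\begin{lem}\label{lem1}
Let Assumptions 1--4 hold with $\delta_i=0$. Then $\gcv(\lambda)-R(\lambda)\asto0$ for each fixed $\lambda>0$.
\end{lem}

The second lemma concerns the design alone. Define
\[
B_\lambda=\frac1{\sqrt n}(\Sigmahat+\lambda I_p)^+X^T,\qquad
H_\lambda=\frac{I_n-S_\lambda}{1-\tr(S_\lambda)/n},
\]
with $H_0$ defined by continuity. For real $\lambda$, we have $\betahat_\lambda=B_\lambda Y/\sqrt n$ and $\gcv(\lambda)=Y^TH_\lambda^2Y/n$.

\begin{lem}\label{lem2}
Let Assumptions 2 and 3 hold. Almost surely, for all large $n$, the maps $\lambda\mapsto B_\lambda$ and $\lambda\mapsto H_\lambda$ are holomorphic on $\Omega$ and satisfy $\|B_\lambda\|+\|H_\lambda\|\le C$ there.
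\end{lem}

The two lemmas give the main result. Let $\Delta_n=\|\delta\|^2/n$.

\begin{thm}\label{thm1}
Let Assumptions 1--4 hold. There are random variables $\xi_n\asto0$ such that almost surely, for all large $n$,
\begin{equation}\label{main}
\sup_{\lambda\in\Lambda}|\gcv(\lambda)-R(\lambda)|\le\xi_n+C\bigl(\sqrt{\Delta_n}+\Delta_n\bigr).
\end{equation}
Hence $\sup_{\lambda\in\Lambda}|\gcv(\lambda)-R(\lambda)|\to0$ in probability. The convergence is almost sure if $\Delta_n\asto0$.
\end{thm}

If $\hat\lambda$ minimizes GCV over $\Lambda$, then $R(\hat\lambda)-\min_\Lambda R$ is at most twice the left side of \eqref{main}. GCV tuning is therefore asymptotically optimal, with the same modes of convergence.

\begin{rem}
Under Assumptions 1--4, the condition $\Delta_n\asto0$ holds if $\sum_n\E\delta_1^2<\infty$. It also holds if $\sup_n\E|\delta_1|^r<\infty$ for some $r>4$, by fact (B) of the appendix with $q=r/2$.

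It holds, too, in the example that \citet{s2026} uses to go beyond fourth moments. There $\Sigma=I_p$, and $f(x)$ equals $x^T\beta$ plus a spike of height $p$ on an event of probability $p^{-3}$. Since $\sum_nn/p^3<\infty$, almost surely no training point meets the spike when $n$ is large. Then $\Delta_n\le\|\Sigmahat\|\,\|\beta-\beta_0\|^2\le\|\Sigmahat\|/p$, which tends to zero by the Bai--Yin theorem.
\end{rem}

\section{A Counterexample}

The proofs of Lemmas 1--3 in \citet{s2026} bound several terms by $C\sqrt{\Delta_n}$ or $C\Delta_n$ and conclude that they vanish almost surely. Assumption 4 says only that $\E\Delta_n\to0$. The law of $\delta_i$ changes with $n$, so the strong law of large numbers does not apply. The following example shows that no other argument can close this gap.

Let $p=16n$ and $\Sigma=I_p$, and let all $z_{ij}$ and $\epsilon_i$ be independent $N(0,1)$ variables. Choose $c_n$ with $\pr(|z_{11}|>c_n)=n^{-2}$, and set
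\begin{equation}\label{example}
f(x_i)=n^{3/4}\,1(|z_{ip}|>c_n).
\end{equation}

\begin{prop}\label{prop1}
The model \eqref{example} satisfies Assumptions 1--4, and $X$ has rank $n$ almost surely. Nevertheless, $\limsup_{n\to\infty}\{\gcv(0)-R(0)\}=\infty$ almost surely.
\end{prop}

\section{Conclusion}

The uniform consistency of GCV follows from a comparison of means at positive tuning parameters and one matrix bound on a complex domain. The specification error enters only as an additive perturbation of the response. If it vanishes in mean square, GCV is uniformly consistent in probability. If its empirical mean square also vanishes almost surely, so does the estimation error of GCV, and this last hypothesis cannot be omitted.

\appendix
\section*{Appendix}

We use the following classical results.
\begin{itemize}
\item \emph{Burkholder's inequality} \citep{b1973}, combined with Minkowski's. For $r\ge2$ and martingale differences $D_k$, we have $\|\sum_kD_k\|_r^2\le C_r\sum_k\|D_k\|_r^2$.

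\item \emph{Vitali's theorem} \citep[see][Lemma 2.14]{bs2010}. Suppose that uniformly bounded holomorphic functions on $\Omega$ tend to zero pointwise on a set with an accumulation point in $\Omega$. Then they tend to zero uniformly on compact subsets of $\Omega$.

\item \emph{The Bai--Yin theorem} \citep{by1993}. Let $Z$ have rows $z_i^T$, let $m=\min(n,p)$, and let $t_1\ge\cdots\ge t_m$ be the $m$ largest eigenvalues of $Z^TZ/n$. Then $t_1\asto t_+$ and $t_m\asto t_-$, where $t_\pm=(1\pm\sqrt\gamma)^2$.

\item \emph{The Marchenko--Pastur law} \citep[Theorem 3.6]{bs2010}. If $\gamma<1$, the empirical distribution of $t_1,\ldots,t_p$ almost surely converges weakly to the law with density $\sqrt{(t_+-t)(t-t_-)}/(2\pi\gamma t)$ on $[t_-,t_+]$.
\end{itemize}

Put $q=2+\eta/2$. Burkholder's inequality has two immediate consequences.
\begin{itemize}
\item[(A)] If a random vector $a$ is independent of $x_i$, then $\E|a^Tx_i|^{2q}\le C\,\E\|a\|^{2q}$. To see this, condition on $a$ and sum over the independent coordinates of $z_i$.

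\item[(B)] Call an integrable statistic $W$ \emph{stable} if, for each $i$, some statistic $W_i$ not involving the $i$th observation satisfies $\|W-W_i\|_q\le C/n$. A stable statistic satisfies
\[
\|W-\E W\|_q\le Cn^{-1/2}\qquad\text{and}\qquad W-\E W\asto0.
\]
Indeed, let $\E_i$ denote expectation given the first $i$ observations. The martingale differences $(\E_i-\E_{i-1})W=(\E_i-\E_{i-1})(W-W_i)$ have $L^q$ norm at most $C/n$, which gives the first claim. Since $q>2$, Markov's inequality and the Borel--Cantelli lemma give the second.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem1}]
Fix $\lambda>0$; constants may depend on it. Write
\[
b=\betahat_\lambda,\qquad R=R(\lambda),\qquad T=\|Y-Xb\|^2/n,\qquad d=1-\tr(S_\lambda)/n,
\]
so that $\gcv(\lambda)=T/d^2$. The vector $b$ minimizes $\sum_j(y_j-x_j^T\beta)^2+n\lambda\|\beta\|^2$. Let $M$ be the minimum value, and let $b_i$ and $M_i$ be the minimizer and the minimum value when the $i$th term of the sum is deleted. Put
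\begin{gather*}
A=X^TX+n\lambda I_p,\qquad A_i=A-x_ix_i^T,\\
g_i=A_i^{-1}x_i,\qquad w_i=\frac1{1+x_i^Tg_i}\in(0,1],\qquad e_i=y_i-x_i^Tb_i.
\end{gather*}
The Sherman--Morrison formula $A^{-1}=A_i^{-1}-w_ig_ig_i^T$ and the identity $A(b-b_i)=e_ix_i$ give
\begin{equation}\label{loo}
b=b_i+w_ie_ig_i,\qquad y_i-x_i^Tb=w_ie_i,\qquad 1-(S_\lambda)_{ii}=w_i.
\end{equation}
Since $\|A_i^{-1}\|\le1/(n\lambda)$, we also have $w_i\|g_i\|^2\le w_ix_i^Tg_i/(n\lambda)\le1/(n\lambda)$.

\medskip
\emph{Step 1: $T$, $R$, and $d$ are stable.}
Because $\delta_i=0$, fact (A) gives $\|y_i\|_{2q}\le C$. Comparison with $\beta=0$ gives $\lambda\|b_i\|^2\le\|Y\|^2/n$, so $\E\|b_i\|^{2q}\le C$. Applying (A) again yields $\|e_i\|_{2q}\le C$.

Let $Q(\beta)=(\beta-\mu)^TP(\beta-\mu)$, where the symmetric matrix $P$ and the vector $\mu$ are nonrandom with bounded norms. Then
\begin{align*}
|Q(b)-Q(b_i)|&\le2|e_i|\,|x_i^TA_i^{-1}P(b_i-\mu)|+\|P\|e_i^2/(n\lambda),\\
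|\tr(PA^{-1})-\tr(PA_i^{-1})|&=w_i|g_i^TPg_i|\le\|P\|/(n\lambda),\\
0\le (M-M_i)/n&\le e_i^2/n.
\end{align*}
The first line follows from \eqref{loo}, and the last from evaluating the full objective at $b_i$. The vector $A_i^{-1}P(b_i-\mu)$ is independent of $x_i$ and has length at most $C(1+\|b_i\|)/n$. By (A) and the Cauchy--Schwarz inequality, all three right sides therefore have $L^q$ norm at most $C/n$. Thus $Q(b)$, $\tr(PA^{-1})$, and $M/n$ are stable, and so are
\[
R=\sigma^2+(b-\beta_0)^T\Sigma(b-\beta_0),\qquad
T=\frac Mn-\lambda\|b\|^2,\qquad
d=1-\frac pn+\lambda\tr(A^{-1}).
\]

\emph{Step 2: their means match.}
By \eqref{loo} and exchangeability, $\E T=\E(w_1^2e_1^2)$ and $\E d=\E w_1$. The first observation is independent of $b_1$, so Step 1 gives
\[
\E e_1^2=\sigma^2+\E[(b_1-\beta_0)^T\Sigma(b_1-\beta_0)]=\E R+O(1/n).
\]
It remains to see that $w_1$ is nearly constant. For a nonrandom symmetric matrix $D$, expanding the square gives
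\[
\var(z_1^TDz_1)=2\tr(D^2)+(\E z_{11}^4-3)\sum_jD_{jj}^2\le Cp\|D\|^2.
\]
Apply this conditionally on $A_1$, with $D=\Sigma^{1/2}A_1^{-1}\Sigma^{1/2}$. As $t\mapsto1/(1+t)$ is $1$-Lipschitz on $[0,\infty)$,
\[
\var(w_1)\le\var(x_1^TA_1^{-1}x_1)\le\frac{Cp}{n^2}+\var\{\tr(\Sigma A_1^{-1})\}\le\frac Cn.
\]
The last inequality holds by (B), because $\tr(\Sigma A_1^{-1})$ is within $C/n$ of the stable statistic $\tr(\Sigma A^{-1})$. Consequently,
\[
|\E T-(\E d)^2\,\E e_1^2|\le2\,\E\bigl(|w_1-\E w_1|\,e_1^2\bigr)\le2\sqrt{\var(w_1)}\,\|e_1\|_4^2\to0.
\]
Thus $\E T-(\E d)^2\,\E R\to0$. Moreover, $\E R\le C$, and Jensen's inequality gives $1\ge\E d\ge\{1+\tr(\Sigma)/(n\lambda)\}^{-1}\ge c$. By Step 1 and (B), each of $T$, $R$, and $d$ differs from its mean by $o(1)$ almost surely. Hence $T/d^2-R\asto0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem2}]
Let $X/\sqrt n=\sum_{j=1}^m\sqrt{s_j}\,u_jv_j^T$ be a singular value decomposition with $s_1\ge\cdots\ge s_m$. Since $XX^T=Z\Sigma Z^T$, we have $C_{\min}t_j\le s_j\le C_{\max}t_j$. Recall that $\theta=C_{\min}t_-$ and $\kappa<1$. By the Bai--Yin theorem, almost surely for all large $n$,
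\begin{equation}\label{gap}
s_j>0,\qquad c\le\re(s_j+\lambda)\le|s_j+\lambda|\le C\qquad(j\le m,\ \lambda\in\Omega).
\end{equation}
Hence
\[
B_\lambda=\sum_{j=1}^m\frac{\sqrt{s_j}}{s_j+\lambda}\,v_ju_j^T,\qquad
S_\lambda=\sum_{j=1}^m\frac{s_j}{s_j+\lambda}\,u_ju_j^T
\]
are holomorphic and bounded on $\Omega$, including at $\lambda=0$. It remains to consider the denominator of $H_\lambda$.

If $\gamma>1$, then $m=n$ and $I_n-S_\lambda=\lambda G_\lambda$, where $G_\lambda=\sum_j(s_j+\lambda)^{-1}u_ju_j^T$. Thus $H_\lambda=G_\lambda/\{\tr(G_\lambda)/n\}$. By \eqref{gap}, $\|G_\lambda\|\le1/c$ and $\re\{\tr(G_\lambda)/n\}\ge c/C^2$, which proves the claim.

If $\gamma<1$, then $m=p$ and $|s_j/(s_j+\lambda)|\le s_j/(s_j-\kappa\theta)\le t_j/(t_j-\kappa t_-)$ on $\Omega$. The Marchenko--Pastur law and the Bai--Yin theorem give, almost surely,
\[
\limsup_{n\to\infty}\sup_{\lambda\in\Omega}\frac{|\tr(S_\lambda)|}n
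\le\frac1{2\pi}\int_{t_-}^{t_+}\frac{\sqrt{(t_+-t)(t-t_-)}}{t-\kappa t_-}\,dt
\le\frac1{2\pi}\int_{t_-}^{t_+}\sqrt{\frac{t_+-t}{t-t_-}}\,dt.
\]
The right side equals $(t_+-t_-)/4=\sqrt\gamma<1$, so $|1-\tr(S_\lambda)/n|\ge c$ on $\Omega$ for all large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
For $\lambda\in\Omega$ and $h\in\real^n$, define
\[
F_n(\lambda,h)=h^TH_\lambda^2h-\sigma^2-(B_\lambda h-\beta_0)^T\Sigma(B_\lambda h-\beta_0),
\]
where the transposes involve no complex conjugation. Let $h_n=(X\beta_0+\epsilon)/\sqrt n$. By \eqref{risk},
\[
\gcv(\lambda)-R(\lambda)=F_n(\lambda,h_n+\delta/\sqrt n)-\E\delta_1^2\qquad(\lambda\in\Lambda).
\]
The statistic $\|h_n\|^2$ is stable, as we see by deleting its $i$th summand, and its mean is at most $C_f+\sigma^2$. So almost surely $\|h_n\|\le C$ for all large $n$. By Lemma \ref{lem2}, the functions $F_n(\cdot,h_n)$ are then holomorphic and uniformly bounded on $\Omega$.

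For $\lambda>0$, the value $F_n(\lambda,h_n)$ is $\gcv(\lambda)-R(\lambda)$ for the correctly specified response $X\beta_0+\epsilon$. By Lemma \ref{lem1}, almost surely it tends to zero at every rational $\lambda\in(0,\lambda_{\max})$. Vitali's theorem now gives
\[
\xi_n:=\sup_{\lambda\in\Lambda}|F_n(\lambda,h_n)|+\E\delta_1^2\asto0.
\]
Finally, $F_n(\lambda,\cdot)$ is a quadratic polynomial whose coefficients are bounded in norm by Lemma \ref{lem2}. Therefore
\[
\sup_{\lambda\in\Lambda}|F_n(\lambda,h_n+\delta/\sqrt n)-F_n(\lambda,h_n)|\le C\bigl(\sqrt{\Delta_n}+\Delta_n\bigr)
\]
for all large $n$, which proves \eqref{main}. Since $\E\Delta_n=\E\delta_1^2\to0$, both convergence statements follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop1}]
Symmetry gives $\beta_0=\E[x_if(x_i)]=0$, so $\E\delta_i^2=\E[f(x_i)^2]=n^{-1/2}$. Thus Assumptions 1--4 hold, and the Gaussian matrix $X$ has rank $n$ almost surely.

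The events $\{\max_{i\le n}|z_{i,16n}|>c_n\}$ involve different columns of the array and are therefore independent. Their probabilities are $1-(1-n^{-2})^n\ge1/(2n)$. By the second Borel--Cantelli lemma, infinitely many of them occur almost surely. On the $n$th event, $\Delta_n\ge\sqrt n$. Since $Y=\delta+\epsilon$ and $\|\epsilon\|^2/n\asto1$, it follows that $\limsup_n\|Y\|^2/n=\infty$ almost surely.

Let $K=XX^T/n$ and $U=Y^TK^{-2}Y/n$. The extreme eigenvalues of $K$ tend almost surely to $9$ and $25$, so all its eigenvalues eventually lie in $[8,26]$. Then
\[
\gcv(0)=\frac{U}{\{\tr(K^{-1})/n\}^2}\ge64\,U,\qquad
R(0)=1+n^{-1/2}+\frac1nY^TK^{-1}Y\le2+26\,U.
\]
Hence $\gcv(0)-R(0)\ge38\,U-2$. As $U\ge\|Y\|^2/(26^2n)$, the claim follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bai and Silverstein(2010)]{bs2010}
Bai, Z. and Silverstein, J. W. (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd edition. Springer.

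\bibitem[Bai and Yin(1993)]{by1993}
Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. \emph{Annals of Probability}, 21:1275--1294.

\bibitem[Bousquet and Elisseeff(2002)]{be2002}
Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526.

\bibitem[Burkholder(1973)]{b1973}
Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Annals of Probability}, 1:19--42.

\bibitem[Craven and Wahba(1978)]{cw1978}
Craven, P. and Wahba, G. (1978). Smoothing noisy data with spline functions. \emph{Numerische Mathematik}, 31:377--403.

\bibitem[Dobriban and Wager(2018)]{dw2018}
Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: Ridge regression and classification. \emph{Annals of Statistics}, 46:247--279.

\bibitem[Golub et~al.(1979)]{ghw1979}
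Golub, G. H., Heath, M., and Wahba, G. (1979). Generalized cross-validation as a method for choosing a good ridge parameter. \emph{Technometrics}, 21:215--223.

\bibitem[Hastie et~al.(2022)]{hmrt2022}
Hastie, T., Montanari, A., Rosset, S., and Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. \emph{Annals of Statistics}, 50:949--986.

\bibitem[Hoerl and Kennard(1970)]{hk1970}
Hoerl, A. E. and Kennard, R. W. (1970). Ridge regression: Biased estimation for nonorthogonal problems. \emph{Technometrics}, 12:55--67.

\bibitem[Kobak et~al.(2020)]{kls2020}
Kobak, D., Lomond, J., and Sanchez, B. (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. \emph{Journal of Machine Learning Research}, 21(169):1--16.

\bibitem[Patil et~al.(2024)]{pdt2024}
Patil, P., Du, J.-H., and Tibshirani, R. J. (2024). Optimal ridge regularization for out-of-distribution prediction. arXiv:2404.01233.

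\bibitem[Patil et~al.(2022)]{prt2022}
Patil, P., Rinaldo, A., and Tibshirani, R. J. (2022). Estimating functionals of the out-of-sample error distribution in high-dimensional ridge regression. \emph{Proceedings of Machine Learning Research}, 151:6087--6120.

\bibitem[Patil et~al.(2021)]{pwrt2021}
Patil, P., Wei, Y., Rinaldo, A., and Tibshirani, R. J. (2021). Uniform consistency of cross-validation estimators for high-dimensional ridge regression. \emph{Proceedings of Machine Learning Research}, 130:3178--3186.

\bibitem[Pintelas(2026)]{p2026}
Pintelas, E. (2026). The variance of cross-validation in the proportional regime: Exact laws and critical learners. arXiv:2612.41595.

\bibitem[Shinkyu(2026)]{s2026}
Shinkyu, A. (2026). Uniform consistency of generalized cross-validation for ridge regression in high-dimensional misspecified linear models. arXiv:2601.13955.

\bibitem[Stark and D\"ornemann(2026)]{sd2026}
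Stark, T. and D\"ornemann, N. (2026). Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087.

\end{thebibliography}
\end{document}
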